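\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\ls}{\mathcal L}
\newcommand{\ran}{\R_{\mathrm{an}}}
\newcommand{\seqs}{\cup_{t=1}^\infty[\zeta]^t}
\newcommand{\seqso}{\cup_{t=0}^\infty[\zeta]^t}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Next-token Prediction Capacity: An Elementary Proof of the Lower Bound for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A language model assigns a next-token distribution to each context, and its next-token prediction capacity counts how many of these assignments can be prescribed at will. Madden, Fox, and Thrampoulidis showed that a one-layer decoder-only transformer with $m$ hidden neurons has capacity at least $m$. Their proof uses zero sets of real analytic functions, the transcendence of $\exp(1)$, and an expansion of determinants into monomials. We prove the same theorem, under the same hypotheses, with none of these tools. We embed each context as a set of even integers, and a single comparison with a geometric series shows that self-attention is injective on contexts of all lengths. A classical differentiation argument then handles the hidden layer. We also give a short proof of the accompanying upper bound in the empirical setting, which improves it by a factor of more than two.
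\end{abstract}

\section{Introduction}

How much mathematics does it take to see that a transformer can memorize? Self-attention compresses a whole sequence into one weighted average, and the weights themselves depend on the sequence, so one might expect that ruling out collisions is delicate. In this paper, we show that the inequality $1/2+1/4+\cdots+1/2^j<1$ is enough. We begin with the theorem in question.

Counting the data points that a model can fit goes back to Cover \cite{cover}. For the transformer \cite{vaswani}, the natural data points are contexts, which are sequences of any length over a vocabulary of $\zeta$ tokens, paired with distributions for the next token. Madden, Fox, and Thrampoulidis \cite{mft} formalized this setting in 2024. Their main theorem \cite[Theorem 21]{mft} concerns a transformer made of an embedding, one multi-head self-attention sub-layer, and a feedforward neural network (FNN) with $m$ hidden neurons. It says that any $m$ distinct contexts can be sent to any $m$ distributions of full support. The embedding dimension and the number of heads are arbitrary, and the activation only has to be analytic and non-polynomial near one point. They also proved upper bounds which show that this is optimal up to a constant when the model has $O(m\zeta)$ parameters.

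Their strategy is to have self-attention send distinct contexts to distinct scalars, to have the hidden layer send these scalars to linearly independent vectors, and to solve for the output matrix. We keep this strategy and replace the proofs of its two substantial steps.

\subsection{Results}

We embed token $\gamma$ at position $t$ as the even integer $2\gamma+2\zeta t$. A context then becomes a set $S$ of even integers, and the output $y$ of self-attention satisfies
\begin{align*}
    \sum_{s\in S}(y-s)q^s=0,\qquad q=\exp(\max S).
\end{align*}
Such a sum, even with arbitrary signs, can vanish only if its top index is at distance less than one from $y$. So two sets with the same output have the same maximum, and hence the same $q$. After subtracting their equations, the same observation shows that the sets are equal. This is Theorem~\ref{thm:injective}. The outputs are positive, which makes the rank result, Theorem~\ref{thm:rank}, a matter of noticing that the largest base dominates a sum of high powers. The main theorem, Theorem~\ref{thm:full}, follows. The whole proof is in Section~\ref{sec:memory} and uses only calculus in one variable and basic linear algebra. Table~\ref{table} compares it with the original.

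\begin{table}[t]
\caption{Ingredients of the Two Proofs of the Lower Bound}\label{table}
\centering
\begin{tabular}{l|p{7cm}|p{5.2cm}}
\hline
 & Madden et al. \cite{mft} & This paper\\
\hline
Embedding & Generic, for a given maximum length & One formula for all lengths\\
\hline
Injectivity & Analytic zero sets, transcendence of $\exp(1)$, separate witnesses for lengths and for tokens & One geometric series\\
\hline
Rank & Cauchy--Binet and Leibniz formulas, generalized Vandermonde minors, Taylor truncation & The largest base dominates a sum of powers\\
\hline
\end{tabular}
\end{table}

To cover the two-sided statement of \cite{mft}, we also treat the upper bounds. For definable models with $k$ parameters, \cite[Theorem 13]{mft} bounds the empirical capacity by $(2+\frac{1}{\zeta-1})\frac{k}{\zeta-1}+2$, assuming continuous differentiability as well. In Theorem~\ref{thm:upper}, we obtain $\frac{k}{\zeta-1}$ without that assumption.

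\subsection{Related Work}

\subsubsection{Memory capacity}
Kim et al. \cite{kim} and Kajitsuka and Sato \cite{ks24,ks25} studied the memorization of discrete labels by transformers with ReLU activation. Mahdavi et al. \cite{mahdavi} and Dana et al. \cite{dana} studied models without a FNN, where capacity comes from the number of heads. These works concern other models or other targets, and the only earlier proof of Theorem~\ref{thm:full} that we know is the one in \cite{mft}. However, each of its two steps has a literature of its own.

\subsubsection{Injectivity of attention}
Apart from \cite{mft}, the work closest to Theorem~\ref{thm:injective} is that of Kajitsuka and Sato \cite{ks24}, to whom we owe the idea that a softmax average of well-separated numbers determines those numbers. Their Lemma 1 separates the values of the Boltzmann operator $a\mapsto\langle a,\mathrm{softmax}(a)\rangle$ on vectors of a fixed length $T$ whose entries are more than $2\log T+3$ apart. Jiao et al. \cite[Lemma 33]{jiao} generalized that lemma to masked attention and used it to memorize next-token distributions with ReLU transformers. Positional embeddings which keep repeated tokens apart appear in both papers, and ours is an arithmetic progression like the one in \cite[Eq.~(4)]{jiao}. Both papers bound the context length and have a skip connection, which reveals the query. The model of \cite{mft} has none, so the query must be recovered from the average itself. Both papers also estimate the distance between two softmax averages, which gives quantitative information that we do not seek. Our argument is short because it assumes that the two averages are equal. The denominators then disappear, and one inequality recovers both the query and the rest of the context.

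Nikolaou et al. \cite{nikolaou} proved almost sure injectivity for deep transformers with skip connections and bounded context length. Like Madden et al., they separate one pair of contexts at a time, by cases, and combine the pairs through the theorem on zero sets of analytic functions. We need neither the cases nor that theorem.

\subsubsection{Miscellaneous results}
We claim no novelty for the method behind Theorem~\ref{thm:rank}. Differentiating with respect to the inner weight is the device of Leshno et al. \cite{leshno}, and Pinkus \cite[Theorem 5.1]{pinkus} showed that $m$ neurons with a continuous non-polynomial activation interpolate $m$ points. Linear independence of dilates, for odd activations with infinitely many nonzero derivatives at the origin, goes back to Albertini et al. \cite{albertini}; see also Ito \cite{ito}. We include the few lines that our case requires. Bounding capacity by the dimension of a definable set follows Sontag \cite{sontag} and Madden et al. \cite{mft}. Our change in Theorem~\ref{thm:upper} is to use a corpus in which every context contributes to the dimension.

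\subsection{Organization}

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:nexttoken} recalls the two notions of capacity and proves the upper bounds; a reader who wants only the main theorem needs just Definition~\ref{def:capacity} from it. Section~\ref{sec:transformer} describes the model, and Section~\ref{sec:memory} proves the main theorem. Section~\ref{sec:tokenavg} treats token-averaging, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}
\label{sec:prelims}

Our notation follows \cite{mft}. The vocabulary is $[\zeta]=\{1,\ldots,\zeta\}$. A context is an element $\alpha$ of $\seqso$, its length is $|\alpha|$, and $\alpha_{<t}=(\alpha_1,\ldots,\alpha_{t-1})$. We write $(\alpha,\gamma)$ for $\alpha$ followed by the token $\gamma$. The set of probability vectors in $\R^\zeta$ with positive entries is $\ri\Delta^{\zeta-1}$. The first coordinate vector is $e_1$, column $j$ of a matrix $A$ is $A[:,j]$, and scalar functions act on vectors entry by entry. The softmax function is $\phi(x)=\exp(x)/\sum_i\exp(x_i)$, so $\phi(\log p)=p$ for $p\in\ri\Delta^{\zeta-1}$.

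Three standard facts are used for the upper bounds, and only there. Definable means definable in the o-minimal structure $(\ran,\exp)$.
\begin{itemize}
    \item[(F1)] If $k<D$, then the image of a continuously differentiable map $\R^k\to\R^D$ has measure zero \cite{sard}.
    \item[(F2)] If the closure of the image of a definable map $\R^k\to\R^D$ has nonempty interior, then $D\le k$. Indeed, neither definable maps nor closures increase the dimension of a definable set \cite[Ch.~4, Sec.~1]{dries}.
    \item[(F3)] Probability vectors $P,Q$ satisfy Pinsker's inequality, $\sum_iP_i\log(P_i/Q_i)\ge\frac12\|P-Q\|_1^2$ \cite[Lemma 11.6.1]{coverthomas}.
\end{itemize}

\section{Next-token Prediction Capacity}
\label{sec:nexttoken}

A model is a family of maps $h_\theta:\seqso\to\ri\Delta^{\zeta-1}$. We write $h_\theta(\gamma\mid\alpha)$ for entry $\gamma$ of $h_\theta(\alpha)$. Both definitions in this section are from \cite{mft}.

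\begin{definition}
\label{def:capacity}
The \textbf{next-token prediction capacity} $C$ of a model is the largest $n$ with the following property: whenever $\alpha^1,\ldots,\alpha^n$ are distinct contexts and $p_1,\ldots,p_n\in\ri\Delta^{\zeta-1}$, some $\theta$ satisfies $h_\theta(\alpha^i)=p_i$ for all $i\in[n]$.
\end{definition}

A corpus is a list of documents $\beta^1,\ldots,\beta^N\in\seqs$, and its contexts are the proper prefixes of its documents. Let $c(\alpha)$ count the documents that begin with $\alpha$. The empirical next-token distribution at a context $\alpha$ of the corpus and the cross-entropy loss are
\begin{align*}
    \hat p(\gamma\mid\alpha)=\frac{c(\alpha,\gamma)}{\sum_{\gamma'}c(\alpha,\gamma')}
    \qquad\text{and}\qquad
    \ls(h)=-\sum_{j=1}^N\sum_{t=1}^{|\beta^j|}\log h(\beta^j_t\mid\beta^j_{<t}).
\end{align*}
The denominator is written as $c(\alpha)$ in \cite{mft}. The two agree unless a document ends at $\alpha$, in which case the one above is needed for $\hat p(\cdot\mid\alpha)$ to sum to one. Applying (F3) at each context gives $\ls(h_\theta)\ge\ls(\hat p)$.

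\begin{definition}
The \textbf{empirical next-token prediction capacity} $\hat C$ of a model is the largest $n$ such that $\inf_\theta\ls(h_\theta)=\ls(\hat p)$ for all corpora with at most $n$ distinct contexts.
\end{definition}

For completeness, we first record \cite[Lemmas 9 and 12]{mft}, which need no simplification.

\begin{lemma}
\label{lma:basic}
Every model satisfies $C\le\hat C$. If $\zeta\ge2$ and $\theta\mapsto h_\theta(\alpha)$ is continuously differentiable on $\R^k$ for every $\alpha$, then $C\le k/(\zeta-1)$.
\end{lemma}
\begin{proof}
Let $n\le C$. Given a corpus with at most $n$ contexts, interpolate the distributions $(1-\epsilon)\hat p(\cdot\mid\alpha)+\epsilon/\zeta$. The loss tends to $\ls(\hat p)$ as $\epsilon\to0$, so $n\le\hat C$. Next, for distinct $\alpha^1,\ldots,\alpha^n$, the map $\theta\mapsto(h_\theta(\alpha^i))_{i\in[n]}$ is onto $(\ri\Delta^{\zeta-1})^n$, which we may regard as an open subset of $\R^{n(\zeta-1)}$. If this map is continuously differentiable, then (F1) gives $n(\zeta-1)\le k$.
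\end{proof}

To bound $\hat C$, we look at the distribution that the model induces on whole documents.

\begin{theorem}
\label{thm:upper}
Let $\zeta\ge2$. If $\theta\mapsto h_\theta(\alpha)$ is definable on $\R^k$ for every $\alpha$, then $\hat C\le k/(\zeta-1)$.
\end{theorem}
\begin{proof}
Let $1\le n\le\hat C$, and let $A$ consist of $n$ shortest contexts, with ties broken arbitrarily. Then $A$ is closed under taking prefixes. Define $B=\{(\alpha,\gamma)\mid\alpha\in A,\gamma\in[\zeta]\}\setminus A$. The $n\zeta$ extensions include the $n-1$ nonempty members of $A$, so $|B|=n(\zeta-1)+1$. Sampling tokens from $h_\theta$ until the sequence leaves $A$ yields a probability vector on $B$,
\begin{align*}
    Q_\theta(\beta)=\prod_{t=1}^{|\beta|}h_\theta(\beta_t\mid\beta_{<t}),
\end{align*}
which is a definable function of $\theta$.

Let $P$ be a probability vector on $B$ with positive rational entries, and let $N$ be a common denominator. Form the corpus with $NP(\beta)$ copies of each $\beta\in B$. Its contexts lie in $A$, so there are at most $n$ of them, and no document is a proper prefix of another. Hence $\prod_t\hat p(\beta_t\mid\beta_{<t})$ telescopes to $c(\beta)/N=P(\beta)$, and (F3) gives
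\begin{align*}
    \ls(h_\theta)-\ls(\hat p)=N\sum_{\beta\in B}P(\beta)\log\frac{P(\beta)}{Q_\theta(\beta)}\ge\frac N2\|P-Q_\theta\|_1^2.
\end{align*}
The left side has infimum zero. Since such $P$ are dense in the simplex on $B$, so are the $Q_\theta$. Deleting one coordinate and applying (F2), we get $n(\zeta-1)\le k$.
\end{proof}

\section{Transformer Model}
\label{sec:transformer}

We use the one-layer multi-head decoder-only transformer of \cite{mft}. Fix an embedding dimension $d$, a number of heads $m_0$, head dimensions $d_0,d_1,\ldots,d_{m_0}$, a number of neurons $m$, and an activation $\psi:\R\to\R$. A context $\alpha$ of length $\tau\ge1$ passes through three sub-layers.
\begin{itemize}
    \item The embedding has parameters $Z\in\R^{d\times\zeta}$ and $U\in\R^{d\times\N}$. It returns the matrix $X\in\R^{d\times\tau}$ with columns $X[:,t]=Z[:,\alpha_t]+U[:,t]$.
    \item Self-attention has parameters $W_{1,r},W_{2,r}\in\R^{d\times d_r}$ and $W_{3,r}\in\R^{d\times d_0}$ for $r\in[m_0]$, and $W_0\in\R^{m_0d_0\times d}$. Head $r$ computes
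    \begin{align*}
        W_{3,r}^\top X\phi\left(X^\top W_{1,r}W_{2,r}^\top X[:,\tau]\right)\in\R^{d_0}.
    \end{align*}
    Stacking these vectors and multiplying by $W_0^\top$ gives $g_\theta(\alpha)\in\R^d$.
    \item The FNN has parameters $W\in\R^{d\times m}$, $b\in\R^m$, and $V\in\R^{m\times\zeta}$. The output of the model is
    \begin{align}
    \label{eq:model}
        h_\theta(\alpha)=\phi\left(V^\top\psi\left(W^\top g_\theta(\alpha)+b\right)\right).
    \end{align}
\end{itemize}
As in \cite{mft}, the value of $h_\theta$ at the empty context is a separate free parameter, and $\theta$ collects all the parameters. (The displayed definition in \cite{mft} prints $\phi$ for the hidden activation; its theorem and proof use $\psi$.)

\section{Transformer Next-token Prediction Capacity}
\label{sec:memory}

We fix the first two sub-layers independently of the data. Set
\begin{align*}
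    Z[:,\gamma]=2\gamma\,e_1\qquad\text{and}\qquad U[:,t]=2\zeta t\,e_1,
\end{align*}
and let each self-attention matrix have a one in entry $(1,1)$ and zeros elsewhere. Only the first coordinate of the first head survives, so $g_\theta(\alpha)=f(\alpha)e_1$, where
\begin{align}
\label{eq:f}
    f(\alpha)=\frac{\sum_{t=1}^\tau x_t\exp(x_tx_\tau)}{\sum_{t=1}^\tau\exp(x_tx_\tau)},\qquad x_t=2\alpha_t+2\zeta t,\qquad\tau=|\alpha|.
\end{align}
We now show that $f$ is injective, choose the hidden weights, and solve for $V$.

\subsection{Injectivity of Self-attention}

The following lemma is the only estimate that we need for self-attention.

\begin{lemma}
\label{lma:top}
Let $q\ge4$, let $y\in\R$, and let $S$ be a nonempty finite set of integers. If $\sum_{s\in S}\pm(y-s)q^s=0$ for some choice of signs, then $|y-\max S|<1$.
\end{lemma}
\begin{proof}
Let $L=\max S$ and suppose $|y-L|\ge1$. Then $|y-(L-j)|\le(1+j)|y-L|\le2^j|y-L|$ for all $j\in\N$. So, in absolute value, the term with index $L-j$ is at most $(2/q)^j\le2^{-j}$ times the nonzero term with index $L$. Finitely many of the numbers $1/2,1/4,\ldots$ add up to less than one, so the sum cannot vanish.
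\end{proof}

\begin{theorem}
\label{thm:injective}
The function $f$ in Equation~\eqref{eq:f} is positive and injective on $\seqs$.
\end{theorem}
\begin{proof}
Positivity is clear. Since $2\zeta t<x_t\le2\zeta(t+1)$, the $x_t$ are strictly increasing positive even integers. So the set $S_\alpha=\{x_1,\ldots,x_\tau\}$ determines $\alpha$, and its maximum is $x_\tau$. Clearing the denominator in Equation~\eqref{eq:f}, we see that $y=f(\alpha)$ satisfies
\begin{align}
\label{eq:balance}
    \sum_{s\in S_\alpha}(y-s)q^s=0,\qquad q=\exp(\max S_\alpha)\ge\exp(2)>4.
\end{align}

Suppose $f(\alpha)=f(\beta)=y$ with $\alpha\neq\beta$. The interval $(y-1,y+1)$ contains at most one even integer. By Lemma~\ref{lma:top}, it contains both $\max S_\alpha$ and $\max S_\beta$, so these have a common value $L$. Thus Equation~\eqref{eq:balance} holds for $\alpha$ and $\beta$ with the same $q$. Subtracting, we get $\sum_{s\in S}\pm(y-s)q^s=0$, where $S\neq\emptyset$ is the symmetric difference of $S_\alpha$ and $S_\beta$. By Lemma~\ref{lma:top} again, the even integer $\max S$ lies in $(y-1,y+1)$, so it equals $L$. But $L$ belongs to both $S_\alpha$ and $S_\beta$, hence not to $S$, a contradiction.
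\end{proof}

\begin{remark}
Two related statements of \cite{mft} follow at once. First, for contexts of bounded length, scalar self-attention is injective and nonzero for generic embeddings \cite[Theorem 17]{mft}: the product of all outputs and all their pairwise differences is analytic in the embeddings, and we have exhibited a point where it is nonzero. Second, a skip connection does no harm. It changes the output to $f(\alpha)+x_\tau$, which is positive and at distance less than one from $2x_\tau$, and so determines $x_\tau$, then $f(\alpha)$, then $\alpha$.
\end{remark}

\subsection{Rank Result}

Next, the hidden layer turns distinct positive scalars into a basis.

\begin{theorem}
\label{thm:rank}
Let $\psi:\R\to\R$ be real analytic at $\eta$ and not a polynomial near $\eta$. If $y_1,\ldots,y_m$ are positive and distinct, then there is $w\in\R^m$ such that the vectors $\psi(y_iw+\eta\mathbf 1)$, $i\in[m]$, form a basis of $\R^m$, where $\mathbf 1$ is the vector of ones.
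\end{theorem}
\begin{proof}
It is enough to show that the vectors $v(a)=(\psi(\eta+ay_i))_{i\in[m]}$, $a\in\R$, span $\R^m$. Indeed, we can then select a basis $v(w_1),\ldots,v(w_m)$, and the invertible matrix with these rows has the required vectors as its columns.

If they do not span, then some $c\neq0$ satisfies $\sum_ic_i\psi(\eta+ay_i)=0$ for all $a$. Differentiating $\ell$ times at $a=0$ gives
\begin{align*}
    \psi^{(\ell)}(\eta)\sum_{i=1}^mc_iy_i^\ell=0.
\end{align*}
Let $y_j$ be the largest of the $y_i$ with $c_i\neq0$. Then $\sum_ic_i(y_i/y_j)^\ell\to c_j\neq0$ as $\ell\to\infty$. So $\psi^{(\ell)}(\eta)=0$ for all large $\ell$, and $\psi$ is a polynomial near $\eta$, a contradiction.
\end{proof}

\begin{remark}
It would not be enough for the $y_i$ to be nonzero and distinct, as is assumed in \cite[Theorem 20]{mft}. For $\psi=\cos$, $\eta=0$, and $(y_1,y_2)=(1,-1)$, the two vectors coincide for every $w$. This does not affect the main theorem of \cite{mft}, since the embeddings there can be chosen positive.
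\end{remark}

\subsection{Interpolation from the FNN}

We can now prove the main theorem.

\begin{theorem}[Madden, Fox, and Thrampoulidis]
\label{thm:full}
Let $\zeta,d,m,m_0,d_0,d_1,\ldots,d_{m_0}\in\N$, and let $\psi:\R\to\R$ be real analytic at some $\eta\in\R$ and not a polynomial near $\eta$. Then the transformer in Equation~\eqref{eq:model} has next-token prediction capacity at least $m$.
\end{theorem}
\begin{proof}
The value at the empty context is a free parameter, so it suffices to treat distinct nonempty contexts $\alpha^1,\ldots,\alpha^m$ with targets $p_1,\ldots,p_m\in\ri\Delta^{\zeta-1}$. By Theorem~\ref{thm:injective}, the numbers $y_i=f(\alpha^i)$ are positive and distinct. Take $w$ from Theorem~\ref{thm:rank} and set $W=e_1w^\top$ and $b=\eta\mathbf 1$. The hidden vectors $\psi(W^\top g_\theta(\alpha^i)+b)=\psi(y_iw+\eta\mathbf 1)$ form a basis of $\R^m$. Let $V^\top$ be the linear map sending the $i$th of them to $\log p_i$. Then $h_\theta(\alpha^i)=\phi(\log p_i)=p_i$ for all $i\in[m]$.
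\end{proof}

To compare this with the upper bounds, the number of parameters has to be finite. So, as in \cite{mft}, allow only contexts of length at most $T$ and keep only $T$ columns of $U$. We take $m$, and the number $n$ in the two definitions, to be at most the number of allowed contexts. The proofs in Section~\ref{sec:nexttoken} are unchanged. Let $k$ be the resulting number of parameters. If $\zeta\ge2$ and $\psi$ is also definable, as tanh, arctan, and GELU are, then
\begin{align*}
    m\le C\le\hat C\le\frac{k}{\zeta-1}.
\end{align*}
Thus both capacities are $\Theta(k/\zeta)$ whenever the $m\zeta$ entries of $V$ make up a fixed fraction of the parameters.

\section{Token-averaging}
\label{sec:tokenavg}

Madden et al. also consider the token-averaged FNN, which is Equation~\eqref{eq:model} with $g_\theta(\alpha)=\sum_{t=1}^{|\alpha|}u_tZ[:,\alpha_t]$ for parameters $u\in\R^\N$ and $Z\in\R^{d\times\zeta}$. Their lower bound for it \cite[Theorem 23]{mft} also follows from an explicit embedding.

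\begin{theorem}
For $\psi$ as in Theorem~\ref{thm:full}, the token-averaged FNN with $m$ neurons has next-token prediction capacity at least $m$.
\end{theorem}
\begin{proof}
Set $Z[:,\gamma]=\gamma e_1$ and $u_t=(\zeta+1)^{t-1}$. Then $g_\theta(\alpha)$ is $e_1$ times the positive integer whose digits in base $\zeta+1$ are the tokens of $\alpha$. No token is zero, so this integer determines $\alpha$. Now choose $W$, $b$, and $V$ as in the proof of Theorem~\ref{thm:full}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved the capacity lower bound of Madden, Fox, and Thrampoulidis by observing, once for self-attention and once for the hidden layer, that a sum with a dominant term is nonzero. The embedding and self-attention weights are integers which depend on neither the data nor the context length. We also showed that the empirical capacity of a definable model obeys the bound $k/(\zeta-1)$ known for the general setting. Like the original theorem, ours is a statement about exact arithmetic. The values of $f$ can be extremely close together, and we give no bound on the size of $V$. It would be interesting to know how much of the capacity remains when the weights and the precision are bounded.

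\end{document}
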